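# EXPLORATION WITHOUT STABILIZATION: UNDECIDABILITY OF LEARNED SUBMODEL RANKINGS IN MODEL-HETEROGENEOUS FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In model-heterogeneous federated learning (MH-FL), a server can rank model components by accumulated first-order importance and give each client the prefix that fits its capacity. The convergence guarantee for this method assumes that the masks eventually freeze, or at least vary sublinearly. We prove that no algorithm can decide when either assumption holds, even for strongly convex losses. First, one fixed loss, with condition number arbitrarily close to one, makes the method simulate any Turing machine under every infinite schedule of full importance feedback. The masks freeze exactly when the machine halts. Second, we establish a dichotomy for quadratic losses with fixed weights and full feedback. Sublinear variation is decidable in polynomial time if the clients share a capacity or a Hessian, and undecidable for two clients that share neither. Both simulations tolerate gradient noise, and the second starts from random scores. We also show that, on arbitrary networks with bounded iterates, persistent noise at a fixed learning rate forces linearly many mask changes when full feedback is sparse. Finally, accumulating squared feedback restores finite-time stabilization when strongly convex clients share a sufficiently sparse minimizer.

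## 1 INTRODUCTION

Clients in federated learning often cannot execute the full global model. MH-FL assigns each of them a submodel, chosen statically (Diao et al., 2021), by rotation (Alam et al., 2022), or by weight magnitude (Wu et al., 2024). FedESO (Anonymous, 2027) learns the choice. Following movement pruning (Sanh et al., 2020), it accumulates straight-through importance signals (Bengio et al., 2013) in one shared score vector. Occasional rounds of full feedback let excluded components compete for selection.

The intended behavior is exploration followed by stabilization. The analysis of FedESO proves stationarity if the variation caused by mask changes is sublinear, and recovers the standard rate if the masks freeze. Its experiments are taken to suggest that stabilization emerges from the ranking itself. This leaves the central question open: *on which problems does a learned ranking stabilize?*

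The theory of straight-through training gives partial information. Averaged latent weights approach an error floor on convex losses (Li et al., 2017). The update is a form of dual averaging and can oscillate on small examples (Bai et al., 2019; Dockhorn et al., 2021). Quantized weights that stop changing must satisfy a strong optimality condition (Eamaz, 2026). One might therefore expect a stabilization criterion, at least for convex losses.

We show that no computable criterion exists. The obstruction appears on optimization problems that are easy to solve by other means, so it comes from the ranking dynamics.

We make three contributions. **Undecidable stabilization.** FedESO is Turing complete on a nearly isotropic, strongly convex loss, with weight training enabled and under its own feedback schedule (Theorem 1). **A heterogeneity dichotomy.** For quadratic losses, unequal capacities and unequal curvatures are each tractable, but together they make sublinear variation undecidable (Theorem 2). The construction also shows that convergence of fictitious play is undecidable (Corollary 1). **Noise and a repair.** Persistent noise prevents stabilization on arbitrary networks (Theorem 3), while a modified score provably stabilizes on a class containing our first hard instance (Theorem 4).

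## 2 BACKGROUND AND MOTIVATION

### 2.1 PROBLEM FORMULATION OF MH-FL

The global model has $d$ components with weights $w_j$. These are scalars, except that Theorem 3 allows vector blocks. Client $i\in[N]$ has loss $f_i$ and holds $k_i$ components. Given scores $s_t\in\mathbb R^d$, its mask $m_t^i$ selects the $k_i$ largest scores, with ties broken by index. The objective at round $t$ is

$$F_t(w)=\frac1N\sum_{i=1}^N f_i(w\odot m_t^i).$$

In a round of FedESO, every client takes $K_w$ gradient steps of size $\eta_w$ on its submodel. The server averages the zero-padded updates to obtain $w_{t+1}$, and sets

$$s_{t+1,j}=s_{t,j}-\frac{\eta_s}{N}\sum_{i\in I_{t,j}}\big\langle\nabla_jf_i(w_{t+1}\odot m_t^i),\,w_{t+1,j}\big\rangle.\tag{1}$$

In a *full-feedback round*, $I_{t,j}=[N]$. In a *regular round*, $I_{t,j}$ contains only the clients that hold $j$. Let $R_T$ count the full-feedback rounds before time $T$. The geometric schedule of FedESO has $R_T=\Theta(\log T)$.

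Let $J_T$ count the rounds $t<T$ at which some mask changes. The *cumulative variation* is

$$V_T=\sum_{t<T}\sup_w\big(F_{t+1}(w)-F_t(w)\big)_+,$$

where we take the supremum over a bounded open set of weights so that it is finite. Suppose that distinct mask tuples give distinct objectives, as they do in Theorems 1 and 2. Then $cJ_T-C\le V_T\le CJ_T$ for constants $c,C>0$. For the lower bound, fix a distinguishing point $w$ for each pair of tuples. The upward movement of the bounded sequence $F_t(w)$ is half its total movement, up to a constant. We therefore state our results in terms of $J_T$.

### 2.2 MOTIVATION

Selecting the largest accumulated signal resembles fictitious play (Brown, 1951), which can cycle in general games (Shapley, 1964). Convexity seems to exclude such games, because a selected component tends to reduce its own importance. We show that this restriction can be bypassed in two ways.

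Computational universality is known for piecewise-constant flows (Asarin et al., 1995), constrained random walks (Gamarnik, 2002), and replicator dynamics (Andrade et al., 2023). Online gradient descent can encode polynomial-space computation (Chatziafratis et al., 2019). We borrow counter machines from this literature, together with the encoding of counters by exponents (Henzinger et al., 1998). Here the simulation must use only a ranking of accumulated gradients of fixed convex losses. It must also survive noise that accumulates forever.

## 3 RANKINGS AS MACHINES

**Overview.** We first build a matrix game in which approximately following the leader executes a universal program. We then embed that game in FedESO, once through a nearly isotropic loss and once through two quadratic clients.

### 3.1 ROBUST LEADER SEQUENCES

Let $A$ be a square matrix indexed by *actions*, and let $q$ be a vector. For actions $a_0,a_1,\ldots$, let $c_{t,a}$ count the occurrences of $a$ before time $t$. We call this an *$E$-leader sequence from $q$* if, for all $t$,

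$$(q+Ac_t)_{a_t}\ \ge\ \max_a\,(q+Ac_t)_a-E(1+t)^{2/3}.\tag{2}$$

The last term is the *tolerance*. It is unbounded, and an adversary may choose any action within it.

**Proposition 1 (Robust simulation).** There is a fixed integer matrix $A$, with a distinguished action $h$, that has the following property. From a Turing machine $M$ and an integer $E\ge1$, one can compute an integer vector $q$ such that every $E$-leader sequence from $q$

- is eventually equal to $h$ if $M$ halts, and
- never contains $h$ if $M$ does not halt.

Each action drains some registers into others, and its score is the content of the four registers assigned to it. When a register empties, the next action takes the lead. Counters are stored as ratios of registers, and all stored values grow faster than the tolerance. Appendix A gives the construction.

### 3.2 HIDING A GAME IN A CONVEX LOSS

Replace each action $a\ne h$ by a group of $g$ components, called *clones*, and keep $h$ as a single component. Write $a(j)$ for the action of component $j$. When clone $l$ of action $a$ is selected, we arrange for component $j$ to receive the signal

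$$D_{jl}=1+\frac{A_{a(j),a}}g+\lambda_a\Big(\frac{\mathbf 1[a(j)=a]}g-\mathbf 1[j=l]\Big),\qquad\lambda_a=\frac{g+A_{aa}}{g-1}.\tag{3}$$

Then $D_{ll}=0$, as is required for a fully trained component. Also $D_{jl}=1+O(1/g)$ for $j\ne l$, which is nearly the signal of an isotropic quadratic. The clones take turns, so the last term averages out and the groups follow $A$.

### 3.3 HIDING A GAME BETWEEN TWO CAPACITIES

Split the components into equally large sets $X$ and $Y$, with $X$ ranked above $Y$. A small client holds the leader of $X$. A large client holds all of $X$ and the leader of $Y$. Let $x$ and $y$ be the indicator vectors of these leaders. For any matrix $B$ and scalar $\beta$, two strongly convex quadratics can produce the increments

$$\Delta s_X=\beta\mathbf 1+y-x,\qquad\Delta s_Y=Bx-y.\tag{4}$$

The first equation makes the selections in $X$ copy those in $Y$. The second feeds the copies back through $B$. The two couplings come from different clients, so symmetry of the Hessians does not restrict $B$.

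## 4 STABILIZATION ANALYSIS

Our first result concerns finite-time stabilization. All proofs are in the appendices.

**Theorem 1 (Finite-time stabilization is undecidable).** Fix $\varepsilon\in(0,1)$ and $\eta_w\in(0,2/3]$. There are initial weights $w_0$ and a loss $f$ with

$$(1-\varepsilon)I\preceq\nabla^2f\preceq(1+\varepsilon)I,$$

whose global minimizer has a single nonzero coordinate $h$, such that the following holds.

From a Turing machine $M$ and a rational $\delta\in(0,1)$, one can compute a rational vector $\bar s$. Run FedESO with one client of capacity one and loss $f$. Use any $K_w\ge1$, any $\eta_s>0$, any schedule with $R_T\to\infty$, and any initial scores with $\|s_0/\eta_s-\bar s\|_\infty\le1$. Every gradient coordinate may be multiplied by a random factor in $[1/2,3/2]$ with conditional mean one. With probability at least $1-\delta$:

1. If $M$ halts, the mask is eventually $\{h\}$ and the submodel converges to the global minimizer.
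2. If $M$ does not halt, $h$ is never selected and $\liminf_T J_T/R_T>0$.

Thus no computable function of the initial scores bounds the number of full-feedback rounds used by runs that do stabilize. Such a bound would decide the halting problem.

Our second result concerns sublinear variation and identifies the role of heterogeneity.

**Theorem 2 (Heterogeneity dichotomy).** Let the losses be strongly convex quadratics with rational coefficients. Fix the weights at $w=\mathbf 1$, use full feedback in every round, and draw $s_0/\eta_s$ uniformly from $[0,1]^d$. The averaged importance signal may carry additive noise with conditional mean zero and conditional variance at most one per coordinate.

1. If all capacities are equal, or all Hessians are equal, then either $\mathbb EJ_T=O(\sqrt T)$ or $\mathbb EJ_T=\Omega(T)$. Which case holds is decidable in polynomial time.
2. From a Turing machine $M$ and a rational $\delta\in(0,1)$, one can compute a two-client instance such that, with probability at least $1-\delta$,
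$$J_T=O(T^{2/3})\ \text{ if $M$ halts},\qquad\liminf_TJ_T/T>0\ \text{ otherwise}.$$

Part 1 follows from standard arguments for herding (Welling, 2009; Bach et al., 2012) and following the leader (Kalai and Vempala, 2005). It shows that part 2 needs both kinds of heterogeneity.

**Corollary 1 (Fictitious play).** Given a symmetric two-player game with integer payoffs and a common first action, it is undecidable whether simultaneous fictitious play, with ties broken by index, approaches the set of Nash equilibria.

The noise in Theorem 1 vanishes with the gradient. If it persists on the selected components, sparse feedback rules out stabilization, without any convexity assumption.

**Theorem 3 (Persistent noise forces linearly many changes).** Let the losses be continuously differentiable, with $K_w=1$, $1\le\max_ik_i<d$, and $R_T=o(T)$. Let the weight and score gradients be conditionally unbiased. Assume that:

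- $\|w_{t,j}\|\le W$ for all $t,j$;
- score increments are at most $\eta_sB$ in absolute value, and $|\langle\nabla_jF_t(w),w_j\rangle|\le B$ on this bounded set of weights;
- the averaged stochastic weight gradient satisfies $\mathbb E_t\|G_{t,j}\|^2\ge\sigma^2$ whenever some client holds $j$.

Then, almost surely,

$$\liminf_{T\to\infty}\frac{J_T}T\ \ge\ \frac{\eta_w^2\sigma^2}{W^2+12\eta_wB}.$$

This statement concerns a fixed learning rate. It does not exclude few changes over a finite horizon when $\eta_w$ is tuned to that horizon.

Finally, consider the following *squared-feedback rule*. Start from zero scores. Before each full-feedback round, minimize $F_t$ over the held weights. Then add

$$\frac1N\sum_{i:\,m^i_{t,j}=0}\big(\partial_jf_i(w\odot m_t^i)\big)^2\tag{5}$$

to each score $s_j$, and make no other score updates.

**Theorem 4 (Stabilization with squared feedback).** Let every $f_i$ be $\mu$-strongly convex and $L$-smooth. Suppose they share a minimizer $u$ with $k$ nonzero entries, the smallest of magnitude $u_{\min}$. Put

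$$\bar\kappa=\frac{(L+\mu)^2}{4L\mu},\qquad\rho=\frac{\bar\kappa k}{1+\min_ik_i},\qquad\Delta=\frac1N\sum_i\big(f_i(0)-f_i(u)\big).$$

If $\rho<1$, then after at most $2NL\bar\kappa k\Delta/\big((1-\rho)\mu^2u_{\min}^2\big)$ full-feedback rounds the masks are fixed and every trained submodel equals $u$.

Squared gradients are a familiar importance measure (Afzal et al., 2026), and capacity proportional to $\bar\kappa k$ is familiar from sparse optimization (Axiotis and Sviridenko, 2021). Theorem 4 obtains stabilization with one accumulated ranking, shared weights, and unequal capacities. For $\varepsilon<1/\sqrt2$, it covers the loss of Theorem 1.

## 5 CONCLUSION

Whether a learned importance ranking stabilizes is undecidable, even on strongly convex problems and in the presence of noise. For quadratic losses with fixed weights, the obstruction arises when capacity heterogeneity meets curvature heterogeneity. These are worst-case results: they tolerate perturbed scores and gradients, but we do not claim that they tolerate perturbed losses. A general stabilization guarantee must restrict the problem further or change the score update, as Theorem 4 does.

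## REFERENCES

Y. Afzal, J. D. Deng, and H. Zhang. FedFIbOS: Fisher importance based optimal submodelling for heterogeneous federated learning. *arXiv:2609.19559*, 2026.

S. Alam, L. Liu, M. Yan, and M. Zhang. FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction. *NeurIPS*, 2022.

G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. *EC*, 2023.

Anonymous. FedESO: Exploration-to-stabilization optimization for model-heterogeneous federated learning. Under review at *ICLR*, 2027.

E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 1995.

K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.

F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

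Y. Bai, Y.-X. Wang, and E. Liberty. ProxQuant: Quantized neural networks via proximal operators. *ICLR*, 2019.

Y. Bengio, N. Léonard, and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. *arXiv:1308.3432*, 2013.

G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.

V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

Y. S. Chow. A martingale inequality and the law of large numbers. *Proceedings of the AMS*, 1960.

E. Diao, J. Ding, and V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. *ICLR*, 2021.

T. Dockhorn, Y. Yu, E. Sari, M. Zolnouri, and V. Partovi Nia. Demystifying and generalizing BinaryConnect. *NeurIPS*, 2021.

A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. *arXiv:2612.41547*, 2026.

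D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 2002.

T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences*, 1998.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

V. Sanh, T. Wolf, and A. Rush. Movement pruning: Adaptive sparsity by fine-tuning. *NeurIPS*, 2020.

L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.

M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

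F. Wu, X. Wang, Y. Wang, T. Liu, L. Su, and J. Gao. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. *NeurIPS*, 2024.

## A APPENDIX: PROOF OF PROPOSITION 1

We use the following theorem of Minsky (1967). There is a fixed program with two counters $u_1,u_2\in\mathbb Z_{\ge0}$, and a computable map from Turing machines to initial counter values, such that the program halts exactly when the machine does. Its instructions have three forms:

- jump to a target, possibly incrementing one counter;
- test a counter, jumping to one target if it is zero, and otherwise decrementing it and jumping to another;
- halt.

We take a single halt instruction. By inserting plain jumps, we ensure that the two targets of each test differ and that the control graph has no cycle of length one or two.

### A.1 Registers and Actions

Instruction $\ell$ owns registers $\ell_0,\ell_1,\ell_2$ and a scratch register $z_\ell$. If it tests counter $i$, it also owns $\ell_0'$ and $\ell_i'$. The numerical subscript of a register is its *slot*.

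An action $a$ is a triple of registers. It has a *new register* $\nu_a\notin a$, a *face* $S_a=a\cup\{\nu_a\}$, and an integer *velocity* $v_a$ supported on $S_a$. Its *exits* are the triples obtained by deleting from $S_a$ one register of negative velocity. Let $H_\ell=\{\ell_0,\ell_1,\ell_2\}$ and $\Lambda=2^{22}$. The actions are as follows, with unlisted velocities equal to zero.

**Race.** If $\ell$ tests counter $i$, the action $H_\ell$ has velocity $-1$ on $\ell_0$, $-2$ on $\ell_i$, and $+1$ on the new register $z_\ell$. Its *zero exit* deletes $\ell_i$, and its *positive exit* deletes $\ell_0$.

**Restore.** The zero exit has velocity $-1$ on $z_\ell$, $+1$ on $\ell_0$, and $+2$ on the new register $\ell_i'$. The positive exit has velocity $-1$ on $z_\ell$, $+2$ on $\ell_i$, and $+1$ on the new register $\ell_0'$.

**Transfer.** Start from $H_\ell$ for a jump, or from the exit of a restore action for a test. Let $m$ be the corresponding target. Three successive actions treat the slots $j=0,1,2$, each later action being the exit of the previous one. The action for slot $j$ has velocity $-1$ on its register in that slot and $+\Lambda_j$ on the new register $m_j$. Here $\Lambda_j$ is $4\Lambda$ for an incremented counter, $\Lambda/4$ for a decremented counter, and $\Lambda$ otherwise. The last exit is $H_m$.

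**Halt.** For the halt instruction $\ell$, the action $h=H_\ell$ has velocity $+1$ on the new register $z_\ell$.

No triple is defined twice, since an intermediate transfer triple identifies its source, target, and stage. We need one structural property.

**(P)** If an action $a$ lies in $S_p$ for another action $p$, then $a$ is an exit of $p$, and $S_a\ne S_p$.

To check this, note that every action either has one register in each slot or is an exit of a race. A transfer face contains exactly two triples of the first kind, namely its action and its exit, and none of the second. A race face contains only its action and its two exits. A restore face contains only its action and its exit. The halt face contains only $h$. Finally, the new register of an exit is never the register just deleted, so the two faces differ.

Write $x(S)=\sum_{\rho\in S}x(\rho)$. Given initial register contents $x_0$, set

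$$A_{ab}=v_b(S_a),\qquad q_a=x_0(S_a),\qquad x_t=x_0+\sum_{\tau<t}v_{a_\tau}.$$

Then $(q+Ac_t)_a=x_t(S_a)$. In this appendix, implicit constants depend only on the fixed program.

### A.2 One Action

**Lemma 1.** Let $\gamma\ge1$, and suppose that $|x_{t_0}(\rho)|\le\gamma$ for every register $\rho$ outside an action $a$. Suppose that at each time in $[t_0,t)$ the tolerance is at most $\gamma$ and all three registers of $a$ exceed $6\gamma$. Then:

1. every action played in $[t_0,t)$ has a face containing $a$;
2. every register outside $S_a$ remains in $[-6\gamma,\gamma]$ through time $t$;
3. $x_t=x_{t_0}+(t-t_0)v_a+O(\gamma)$.

*Proof.* We show by induction that $x(\nu_a)$ never decreases and that registers outside $S_a$ never increase. Under this hypothesis, a face that misses a register of $a$ trails $S_a$ by more than $6\gamma-\gamma-4\gamma=\gamma$. Its action cannot be played.

Any other action $p\ne a$ has $S_p=a\cup\{\pi\}$. By (P), $\pi\ne\nu_a$ and $v_p(\pi)\in\{-1,-2\}$. Playing $p$ or $a$ therefore preserves the hypothesis.

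Moreover, $p$ can be played only when $x(\pi)\ge x(\nu_a)-\gamma\ge-2\gamma$. Hence it is played at most $3\gamma+1$ times, and $x(\pi)\ge-2\gamma-2\ge-6\gamma$ throughout. All but $O(\gamma)$ steps thus play $a$. ∎

### A.3 One Instruction

Suppose that the registers of $H_\ell$ contain $(r_0,r_1,r_2)$, where $\ell$ is not the halt instruction. Suppose that all other registers are at most $\gamma$ in absolute value, that the tolerance remains at most $\gamma$, and that

$$r_0\ge C\gamma,\qquad\tfrac23\,4^{u_i}\le r_i/r_0\le\tfrac32\,4^{u_i}\quad(i=1,2),\tag{6}$$

for a sufficiently large constant $C$.

First consider the ideal motion, which follows each velocity until a register empties and then passes to that exit. In a race with $u_i=0$, register $\ell_i$ empties at time $r_i/2\le3r_0/4$, so the zero exit is taken. If $u_i\ge1$, register $\ell_0$ empties first and leaves at least $2r_0/3$ in $\ell_i$. In either case, the restore action returns the three slots exactly to $(r_0,r_1,r_2)$. The transfers then produce $(\Lambda_0r_0,\Lambda_1r_1,\Lambda_2r_2)$. At the start of each action, its three registers contain at least $r_0/4$.

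For the actual sequence, apply Lemma 1 until a register of the current action first falls to $6\gamma$ or below. By the margins above and (6), this is the register that empties in the ideal motion. Its value exceeds $6\gamma-2$, since all velocities are at least $-2$. The elapsed time and the register contents differ from their ideal values by $O(\gamma)$.

We can now apply Lemma 1 to the exit, with $6\gamma$ in place of $\gamma$. After at most five actions we reach the correct next instruction $m$. Enlarging $C$ if needed, the elapsed time is at most $5\max_jr_j+C\gamma$, and

$$|x(m_j)-\Lambda_jr_j|\le C\gamma,\qquad|x(\rho)|\le6^5\gamma\quad(\rho\notin H_m).\tag{7}$$

### A.4 Accounting for Accumulated Errors

Let $u_1(n),u_2(n)$ be the counters after $n$ instructions, and put $u_0(n)=0$. For a large integer $Q$, define

$$\bar r_j^n=Q\Lambda^n4^{u_j(n)},\qquad Q'=\max_j\bar r_j^0,\qquad\gamma_n=4E(Q')^{2/3}2^{16n}.$$

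Initialize the three registers of the first instruction to $\bar r^0$ and all other registers to zero. Note that $\bar r_j^n\le Q'2^{24n}$. The tolerance is at most $\gamma_n$ while

$$1+t\le8Q'2^{24n}.\tag{8}$$

For fixed $M$ and $E$, the sum $\sum_n\gamma_n/(Q\Lambda^n)$ is proportional to $Q^{-1/3}$. We can therefore compute $Q$ such that

$$C\sum_{n\ge0}\frac{\gamma_n}{Q\Lambda^n}\le\frac15,\qquad\gamma_0\ge E^3.\tag{9}$$

We claim that instruction number $n$ begins with its three registers in $[\frac45\bar r_j^n,\frac65\bar r_j^n]$ and all others in $[-\gamma_n,\gamma_n]$. These bounds imply (6), so the instruction takes at most $7\max_j\bar r_j^n$ steps. Summing the durations shows that it ends within the horizon (8), which justifies the tolerance bound used during it. By (7), it adds at most $C\gamma_n/(Q\Lambda^n)$ to each relative error. By (9), these errors total at most $1/5$. Since $6^5<2^{16}$, the other registers end within $\gamma_{n+1}$. The claim follows by induction.

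If the program never halts, this describes the entire sequence. The face $S_h$ contains no action other than $h$, so Lemma 1 shows that $h$ is never played.

Suppose instead that instruction number $n$ is the halt. Apply Lemma 1 with $a=h$. The three registers of $h$ move by only $O(\gamma_n)$. After $O(\gamma_n)$ steps, still within (8), we have $x(\nu_h)\ge6\gamma_n$ and $t\ge\gamma_n\ge E^3$. No other face contains $\nu_h$, so $h$ leads by at least $x(\nu_h)-4\gamma_n>\gamma_n$ and must be played. Each further play increases its lead by one. The tolerance increases by at most $\frac23E(1+t)^{-1/3}<1$. Thus $h$ is played forever. ∎

### A.5 Proof of Corollary 1

Take $E=1$. Add a starting action whose payoff row is zero and whose column is $q$ on the old actions. In the resulting symmetric game, both players make the same choices. The leading score above is always positive, so the starting action never recurs. Subsequent play is therefore a leader sequence from $q$.

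If $M$ halts, the beliefs converge to $h$, which is a best response to itself.

Otherwise, consider the start $t$ of instruction number $n\ge2$, and let $r=\max_j\bar r_j^{n-2}$. The largest ideal register grows by a factor between $\Lambda/4$ and $4\Lambda$ per instruction, so $t=O(r)$. One transfer action of instruction number $n-2$ was played at least $r/2$ times. Its face is disjoint from the current triple, because the control graph has no short cycles. It therefore trails the leader by at least $r$. A best response gains at least $r^2/(2(t+1)^2)=\Omega(1)$ over the empirical mixed strategy, so the beliefs do not approach the Nash equilibria. ∎

## B APPENDIX: PROOF OF THEOREM 1

### B.1 Noise and Clones

For a martingale $M_t$ with $M_0=0$ and positive nondecreasing numbers $b_t$, the inequality of Chow (1960) gives

$$\Pr\Big(\sup_t|M_t|/b_t>z\Big)\le z^{-2}\sum_{t\ge1}\mathbb E(M_t-M_{t-1})^2/b_t^2.$$

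Let $\zeta_t\in\mathbb R^d$ be a martingale with $\|\zeta_0\|_\infty\le b$, whose increments have conditional variance at most $\sigma^2$ per coordinate. Since $\sum_{t\ge1}(1+t)^{-4/3}\le3$, with probability at least $1-\delta$,

$$\|\zeta_t\|_\infty\le\epsilon_t:=E_0(1+t)^{2/3}\ \text{ for all }t,\qquad E_0=\big\lceil1+b+\sigma\sqrt{3d/\delta}\,\big\rceil.\tag{10}$$

**Lemma 2.** Partition a set of components into groups, and select a component of highest score at each step. Let $n_{t,j}$ count the selections of $j$ before time $t$. Suppose that, within each group $a$, the quantity $s_{t,j}+\lambda_an_{t,j}-\zeta_{t,j}$ does not depend on $j$, where $\lambda_a\in[1/2,2]$.

1. Under (10), each $n_{t,j}$ is within $5\epsilon_t$ of its group mean.
2. Almost surely, if the hypothesis holds forever and only groups of size at least two are selected, then the selection changes at a positive lower frequency.

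*Proof.* Component $j$ can be selected at time $\tau$ only if $n_{\tau,j}-n_{\tau,l}\le4\epsilon_\tau$ for every $l$ in its group. Counts within a group therefore differ by at most $1+4\epsilon_t\le5\epsilon_t$.

For part 2, let $\Phi_t\ge0$ be the sum, over groups, of the maximum score minus the mean score. Divide time into blocks of length $K$, and let $\xi$ be the sup norm of the increment of $\zeta$ over a block. If the selection is constant on the block, including both endpoints, then $\Phi$ increases by at most $-K/4+2d\xi$. On any other block it increases by at most $K+2d\xi$.

The martingale strong law bounds the limiting average of $\xi$ by $\sigma\sqrt{dK}$. Choose $K$ so that $2d\sigma\sqrt{dK}\le K/8$. Since $\Phi\ge0$, the lower frequency of blocks containing a change is at least $1/10$. ∎

### B.2 The Loss

Use the clones of Section 3.2, with $g=G^4$ and $U=G^3$ for a large integer $G$. Let $b$ be the indicator vector of all clones. For each clone $l$, define $p_l$ by

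$$(p_l)_l=0,\qquad(p_l)_j=1-D_{jl}\ \text{ for other clones }j,\qquad(p_l)_h=U(1-D_{hl}).$$

Then $\|b\|=O(G^2)$ and $\|p_l\|=O(1/G)$. Fix a smooth radial cutoff $\phi$ that equals one for $\|\theta\|\le1/4$ and zero for $\|\theta\|\ge1/2$. Set

$$f(\theta)=\tfrac12\|\theta-Ue_h\|^2-\phi\Big(\frac\theta{\eta_wU}\Big)\langle b,\theta\rangle+\sum_{l\ne h}\phi(\theta-e_l)\langle p_l,\theta-e_l\rangle.$$

The Hessian of $\phi(\theta/r)\langle p,\theta\rangle$ has norm $O(\|p\|/r)$, uniformly in the dimension. The terms of the last sum have disjoint supports. Hence $\|\nabla^2f-I\|=O(1/G)$. Choose $G$ so that this is at most $\varepsilon$, and so that $\eta_wU>4$, $\lambda_a\in[1/2,2]$, and $|D_{jl}|\le2$.

Direct evaluation gives three facts:

- **(i)** At $e_l$, we have $\partial_jf=-D_{jl}$ for every clone $j$, and $\partial_hf=-UD_{hl}$.
- **(ii)** $f(xe_h)=(x-U)^2/2$ for all real $x$.
- **(iii)** $\nabla f(\theta)=\theta-Ue_h$ whenever $\|\theta\|\ge\eta_wU/2$.

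In particular, $Ue_h$ is the global minimizer. Initialize every clone weight to $1$ and $w_h$ to $1/U$.

### B.3 The Run

Rescale the scores so that $\eta_s=1$, and set $\bar s_j=q_{a(j)}/g$, with $q$ chosen below.

While a clone $l$ is selected, its own derivative vanishes by (i). The weights therefore stay fixed, and regular rounds change nothing. A full-feedback round adds $D_{jl}$ to score $j$, together with centered noise of magnitude at most one.

Let $t$ count full-feedback rounds. Up to the first selection of $h$, equation (3) gives

$$s_{t,j}=t+\frac{(q+Ac_t)_{a(j)}}g+\lambda_{a(j)}\Big(\frac{c_{t,a(j)}}g-n_{t,j}\Big)+\zeta_{t,j}.$$

Here $\zeta$ is a martingale, stopped when $h$ is selected, with $\|\zeta_0\|_\infty\le1$. The third term vanishes for $j=h$. The constant $E_0$ in (10) does not depend on $q$.

Under (10), Lemma 2 bounds the last two terms by $11\epsilon_t$ in total. The selected groups thus satisfy (2) with $E=22gE_0$, up to and including the first selection of $h$. Take $q$ from Proposition 1 for this $E$. Any finite sequence satisfying (2) extends to an infinite one by choosing exact leaders. Hence $h$ is selected if and only if $M$ halts.

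If $M$ does not halt, Lemma 2 gives $\liminf_TJ_T/R_T>0$.

If $h$ is selected, then by (ii) each local step moves $w_h$ toward $U$ by a fraction in $[\eta_w/2,1]$ of the remaining distance. From the first step onward, $w_h\in[\eta_wU/2,U]$. By (iii), the clones then receive zero signal, while $h$ receives a positive multiple of $w_h(U-w_h)\ge0$. So $h$ remains selected, and $w_h\to U$. ∎

## C APPENDIX: PROOF OF THEOREM 2

### C.1 Equal Capacities or Equal Hessians

Take $\eta_s=1$. Let $v_t=N^{-1}\sum_im_t^i$, and let $P$ be the convex hull of its possible values. Then $v_t$ is a vertex of $P$ that maximizes $\langle s_t,\cdot\rangle$. It determines all the masks, since they are nested.

Under either hypothesis, the mean score increment is $b-Hv_t$ for some $b$ and $H\succ0$. Let $p$ minimize $\frac12v^\top Hv-b^\top v$ over $P$. Since $P$ is a linear image of the doubly stochastic matrices, convex quadratic programming finds $p$ in polynomial time. Sorting its coordinates tests whether it is a vertex.

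*Suppose that $p$ is a vertex.* Put $\hat s_t=s_t-t(b-Hp)$. Optimality of $v_t$ and of $p$ gives $\langle\hat s_t,v_t-p\rangle\ge0$. The mean increment of $\hat s_t$ is $-H(v_t-p)$, so $\mathbb E[\hat s_T^\top H^{-1}\hat s_T]=O(T)$. Consequently,

$$\Big\|\sum_{t<T}\mathbb E(v_t-p)\Big\|=O(\sqrt T).$$

Apply a linear functional that separates $p$ from the other vertices. The expected number of rounds with $v_t\ne p$ is $O(\sqrt T)$, and so is $\mathbb EJ_T$.

*Suppose that $p$ is not a vertex.* Put $\Phi_t=\langle s_t,v_t-p\rangle\ge0$ and $\Delta_t=s_{t+1}-s_t$. Then

$$\Phi_{t+1}-\Phi_t\le\langle\Delta_t,v_t-p\rangle+\langle\Delta_t,v_{t+1}-v_t\rangle.$$

The first term has conditional mean at most $-(v_t-p)^\top H(v_t-p)\le-c<0$. The second vanishes unless a mask changes. Summing and applying Cauchy–Schwarz gives $cT-O(1)\le O(\sqrt{T\,\mathbb EJ_T})$. Thus $\mathbb EJ_T=\Omega(T)$.

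### C.2 Two Heterogeneous Clients

**The instance.** Let $Y$ contain $g_a=2$ clones of each action $a\ne h$ and $g_h=1$ copy of $h$. Put $n=|Y|$, and let $X$ be a second copy of $Y$. Add a set $Z$ of $\lceil4n/\delta\rceil$ components, which will load the initial state. Define

$$B_{jl}=A_{a(j),a(l)}+\frac{\mathbf 1[a(j)=a(l)]}{g_{a(j)}},\qquad\beta=2+\max_{j,l}|B_{jl}|.$$

The capacities are $k_1=1$ and $k_2=n+1$. The losses are

$$\begin{aligned}f_1(\theta)={}&\tfrac12\|\theta_X\|^2-\theta_Y^\top B\theta_X+\tfrac L2\|\theta_Y\|^2-\beta\langle\mathbf 1,\theta_X\rangle\\&+\tfrac{L'}2\|\theta_Z\|^2+\langle\mathbf 1,\theta_Z\rangle\big(\beta'-\langle\bar s,\theta_{X\cup Y}\rangle\big),\\f_2(\theta)={}&\tfrac12\|\theta_Y-\theta_X+\mathbf 1\|^2+\tfrac12\|\theta_X-\mathbf 1\|^2+\tfrac12\|\theta_Z\|^2.\end{aligned}$$

We choose $\bar s$ and $\beta'$ below. Both losses are strongly convex once $L>\|B\|^2$ and $L'$ is sufficiently large. Rescale the scores so that $\eta_s=2$, which makes the two signals add.

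**The first round.** With probability at least $1-\delta/2$, the highest initial score belongs to $Z$. Client 1 then adds $\bar s+\beta\mathbf 1_X$ to the scores of $X\cup Y$. Client 2 adds a vector of sup norm at most three.

Restart the clock after this round. Let $\zeta_t$ collect the initial scores, these bounded terms other than $\bar s$, and all the noise. With probability at least $1-\delta/2$, we have $\|\zeta_t\|_\infty\le\epsilon_t=E_0(1+t)^{2/3}$ for all $t$, as in (10). The integer $E_0$ is independent of $\bar s$, $\beta'$, and $L'$. We work on these two events.

Take $q$ from Proposition 1 with $E=12(1+n\beta)E_0$, and set

$$\omega=\|q\|_\infty+8E_0^3+2,\qquad\bar s_X=\omega\mathbf 1,\qquad(\bar s_Y)_j=q_{a(j)},\qquad\beta'=3\omega+\beta+2E_0.$$

**The order persists.** While $X$ ranks above $Y$ and $Y$ above $Z$, the mean increments are (4). Let $n_t^X$ and $n_t^Y$ count the leaders within the two sets. Then

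$$\begin{aligned}s_{t,X}&=(\omega+\beta t)\mathbf 1+n_t^Y-n_t^X+\zeta_{t,X},\\s_{t,Y}&=\bar s_Y+Bn_t^X-n_t^Y+\zeta_{t,Y}.\end{aligned}$$

The gap between $X$ and $Y$ is at least $8E_0^3+2+t-2\epsilon_t$. This is positive because $2\epsilon_t\le1+t+8E_0^3$. Scores in $Z$ are at most $-(\beta'-\omega)(t+1)+\epsilon_t$, while scores in $Y$ are at least $-\omega-\beta t-\epsilon_t$, which is larger. By induction, the order holds forever.

**The small client copies the large one.** The backlog $b_t=n_t^Y-n_t^X$ has coordinate sum zero. The leader of $X$ therefore has backlog at least $-2\epsilon_t$. Only that leader's backlog can decrease, and by at most one. Hence $b_{t,j}\ge-3\epsilon_t$ for every $j$, and $\|b_t\|_1\le6n\epsilon_t$.

Let $c_t$ count the groups selected in $Y$. For $j\in Y$,

$$s_{t,j}=(q+Ac_t)_{a(j)}+\Big(\frac{c_{t,a(j)}}{g_{a(j)}}-n_{t,j}^Y\Big)-(Bb_t)_j+\zeta_{t,j}.$$

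The rows of $B$ agree within each group, so Lemma 2 applies with $\lambda_a=1$. The last three terms total at most $6(1+n\beta)\epsilon_t$ in absolute value. The selected groups thus form an $E$-leader sequence from $q$.

If $M$ does not halt, $h$ is never selected in $Y$, and Lemma 2 gives $\liminf_TJ_T/T>0$. If $M$ halts, the leader of $Y$ is eventually $h$. For $j\ne h$ we then have $n_{T,j}^X\le n_{T,j}^Y+3\epsilon_T=O(T^{2/3})$. Hence $J_T=O(T^{2/3})$. ∎

## D APPENDIX: PROOFS OF THEOREMS 3 AND 4

### D.1 Persistent Noise

Let $S_t$ be the largest mask. We track a component $j=j_t\in S_t$, reset to the lowest-ranked member of $S_t$ at time zero and whenever $S_t$ changes. Define

$$\Psi_t=\frac{s_{t,j}-\max_{l\notin S_t}s_{t,l}}{\eta_s}-\frac{\|w_{t,j}\|^2}{2\eta_w}+\langle\nabla_jF_t(w_t),w_{t,j}\rangle.$$

The first term, the *gap*, is nonnegative, so $\Psi_t$ is bounded below. Let $\Psi_t^+$ be the same expression at $(s_{t+1},w_{t+1})$, keeping $j$, $S_t$, and $F_t$ fixed. Write $\alpha$ and $\alpha^+$ for the last terms of $\Psi_t$ and $\Psi_t^+$.

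In a regular round, the scores outside $S_t$ do not move. The conditional mean changes of the three terms are

$$-\mathbb E_t\alpha^+,\qquad\alpha-\tfrac{\eta_w}2\mathbb E_t\|G_{t,j}\|^2,\qquad\mathbb E_t\alpha^+-\alpha.$$

Their sum is at most $-\eta_w\sigma^2/2$. The differences $\Psi_t^+-\Psi_t$ are bounded in all rounds, and $R_T=o(T)$. By the martingale strong law, almost surely,

$$\sum_{t<T}(\Psi_t^+-\Psi_t)\le-\tfrac12\eta_w\sigma^2T+o(T).$$

If no mask changes, then $\Psi_{t+1}=\Psi_t^+$. If $S_t$ changes, an entering component has just overtaken a leaving one. The new gap is then at most $2B$, while the gap in $\Psi_t^+$ is at least $-2B$. Every mask change therefore satisfies

$$\Psi_{t+1}-\Psi_t^+\le6B+\frac{W^2}{2\eta_w}.$$

Summing, and using the lower bound on $\Psi_T$, proves Theorem 3. ∎

### D.2 Squared Feedback

Let $K=\min_ik_i$. We may assume $K<d$. At a full-feedback round, write $\theta^i=w\odot m^i$ and $g^i=\nabla f_i(\theta^i)$, and let $a_j$ be the increment (5). Let $\mathcal O$ be the set of pairs $(i,j)$ with $u_j\ne0$ and $m_j^i=0$.

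Optimality of $w$ gives $\sum_{i:m_j^i=1}g_j^i=0$ for every $j$. Therefore

$$\sum_i\langle g^i,\theta^i-u\rangle=-\sum_{(i,j)\in\mathcal O}g_j^iu_j.\tag{11}$$

Smoothness and strong convexity give (Nesterov, 2004, Theorem 2.1.12)

$$(L+\mu)\langle g^i,\theta^i-u\rangle\ge\|g^i\|^2+L\mu\|\theta^i-u\|^2.$$

Combining this with (11), we obtain

$$\sum_i\|g^i\|^2\le\sum_{(i,j)\in\mathcal O}\big((L+\mu)|g_j^iu_j|-L\mu u_j^2\big)\le\bar\kappa\sum_{(i,j)\in\mathcal O}(g_j^i)^2.$$

Thus the support of $u$ receives at least a $1/\bar\kappa$ share of each round's total increment. Also $a_j\le N^{-1}\sum_i\|g^i\|^2\le2L\Delta$, since $w=0$ is feasible.

Let $\Sigma$ be the total score, and let $\tau$ be the $(K+1)$-st largest score. Then $\tau$ is nondecreasing and $\tau\le\Sigma/(K+1)$. A score increases only when its component is outside the smallest mask, so every score is at most $\tau+2L\Delta$. Hence, at all times,

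$$\Sigma\le\bar\kappa k\Big(\frac\Sigma{K+1}+2L\Delta\Big),\qquad\text{so}\qquad\Sigma\le\frac{2L\bar\kappa k\Delta}{1-\rho}.\tag{12}$$

Strong convexity, (11), and Cauchy–Schwarz also give

$$\sum_{(i,j)\in\mathcal O}(g_j^i)^2\ge\mu^2\sum_i\|\theta^i-u\|^2.$$

Whenever the smallest mask misses part of the support of $u$, the total score therefore grows by at least $\mu^2u_{\min}^2/N$. By (12), this happens at most the stated number of times. Once the smallest mask contains the support, training gives $\theta^i=u$ for every client. All gradients vanish, and the scores never change again. ∎
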